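\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,framed}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PPP}{{\mathbf P}}
\newcommand{\Sscr}{{\cal S}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\Dp}{{\rm D}^{+}}

\begin{document}
\title{A short stability proof for the saturating\\
       integral control of stable nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weiss and Natarajan showed that a saturating integrator with a small
gain makes a stable nonlinear plant track a constant reference. We
give a short, self-contained proof of their two theorems. The plant is
$\dot x=f(x,u)$, $y=g(x)$, with $f,g$ of class $C^1$, a scalar output,
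and a scalar input confined to a compact interval. Constant inputs $u$
produce uniformly exponentially stable equilibria $\Xi(u)$, where
$\Xi$ is Lipschitz. The slope of $g\circ\Xi$ is at least $2\mu>0$, and
the reference lies inside its range. From the constant-input
trajectories we build a Lipschitz function $V$, by taking a maximum
over a finite time interval. Two scalar differential inequalities then
show that, for gains $k>0$ below an explicit bound, a sublevel set of
$V$ is invariant and the closed-loop trajectories in it converge at
the rate $\mu k$. This gives local stability and the large region of
attraction together, without singular perturbation theory, estimates
for slowly varying inputs, or a cited converse Lyapunov theorem. The
closed-loop well-posedness assumption of the original paper is not
needed.
\end{abstract}

\section{Introduction and two properties of the saturating integrator}
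\label{sec1}

This paper gives a new proof of the main results of Weiss and
Natarajan \cite[Theorems III.4 and IV.1]{WN}. They concern a plant
$\PPP$ of the form
\begin{equation} \label{plant}
   \dot x = f(x,u), \qquad y = g(x),
\end{equation}
with $f,g$ of class $C^1$, $x\in\R^n$ and $y\in\R$. The input must
stay in an interval $U=[u_{min},u_{max}]$ of length $|U|>0$. It is
generated by the {\em saturating integrator} $\dot u=\Sscr(u,w)$,
where
$$ \Sscr(u,w) = \begin{cases}
   \max\{w,0\} & \mbox{if } u=u_{min},\\
   w           & \mbox{if } u_{min}<u<u_{max},\\
   \min\{w,0\} & \mbox{if } u=u_{max}. \end{cases}$$
The loop is closed by $w=k(r-y)$, with a gain $k>0$ and a constant
reference $r$. We write $p=(x,u)$ for the closed-loop state, which
lies in $X=\R^n\times U$, and we put $\|p\|=\|x\|+|u|$.

We recall from \cite{WN} how the trajectories of the integrator are
defined. For a polynomial $w$ they are obtained piecewise, between the
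zeros of $w$. Note that
\begin{equation} \label{sign}
   |\Sscr(u,w)| \leq |w|, \qquad (u-v)\,\Sscr(u,w) \leq (u-v)\,w
\end{equation}
for all $u,v\in U$. By the second inequality, two trajectories with
polynomial inputs satisfy
\begin{equation} \label{L1}
   |u_1(t)-u_2(t)| \leq |u_1(0)-u_2(0)| + \int_0^t |w_1-w_2| .
\end{equation}
The map $w\mapsto u$ is extended to integrable $w$ by continuity, and
\eqref{L1} remains true.

Let $\Dp$ denote the upper right Dini derivative, and let
$$ \nu(t) = \limsup_{h\downarrow 0} \frac{|u(t+h)-u(t)|}{h} $$
be the speed of $u$. Besides \eqref{L1}, we need only two properties
of the integrator: for continuous $w$ and $v\in U$,
\begin{equation} \label{two}
   \nu \leq |w|, \qquad \Dp|u-v| \leq {\rm sign}(u-v)\,w
   \ \ \mbox{ if } u\neq v.
\end{equation}
Indeed, for polynomial $w$ and $\sigma=\pm1$, \eqref{sign} gives
\begin{align*}
   |u(t+h)-u(t)| &\leq \textstyle\int_t^{t+h}|w|, \\
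   \sigma\,[u(t+h)-u(t)] &\leq \textstyle\sigma\int_t^{t+h} w,
\end{align*}
the latter provided that $\sigma(u-v)>0$ on $[t,t+h]$. Both statements
pass to the limit, which is uniform by \eqref{L1}. Dividing by $h$ and
letting $h\downarrow0$ gives \eqref{two}.

The idea of our proof is as follows. Let $\Xi(u)$ be the equilibrium
of $\PPP$ for the constant input $u$, and let $u_r$ be the input whose
steady-state output is $r$. In Section \ref{sec2} we construct a
function $V\geq\|x-\Xi(u)\|$, with Lipschitz constant $L$, which
decays exponentially when $u$ is held constant. Moving $u$ at speed
$\nu$ adds at most $L\nu$ to its derivative. Apart from an error of
order $kV$, the integrator moves $u$ towards $u_r$, so this cost is
paid for by the decrease of $2L|u-u_r|$. Hence $V+2L|u-u_r|$ decays.
The computation is in Section \ref{sec3}. The two theorems of
\cite{WN} follow by choosing the level of $V$ (Theorems \ref{tube} and
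\ref{large}). The tools used are Gronwall's inequality, Picard
iteration, and the fact that a continuous function with $\Dp\leq0$ is
nonincreasing.

The gain bound in \cite[Theorem III.4]{WN} contains a constant
$\kappa$ that is only asserted to exist, and we exhibit one. Section
\ref{sec5}, on which the proofs do not depend, examines what happens
if $\kappa$ is instead {\em any} constant with the property in
\cite[Lemma II.2]{WN}. Local stability then remains true, but the
assertion about the region of attraction can fail.

The proof in \cite{WN} rests on a well-posedness proposition and four
lemmas, whose proofs are deferred to a journal version. A separate
compactness and perturbation argument then yields the large region of
attraction. Lorenzetti and Weiss later used singular perturbation
theory to treat saturating PI controllers \cite{LW23} and
multivariable plants \cite{LW21}, extensions that we do not consider.
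Low-gain integral control of nonlinear plants without saturation goes
back to Desoer and Lin \cite{DL}.

The arguments closest to ours are those of Simpson-Porco, in
\cite{SP1} (no saturation) and \cite{SP2} (a projected integrator in
discrete time). They assume Lipschitz Jacobians, obtain a Lyapunov
function of quadratic type from a converse theorem such as
\cite[Lemma 9.8]{Kha}, and prove local stability with a composite
function. Explicit gain bounds are known for contracting plants
\cite{CBD}, a hypothesis that is not available here.

Our ingredients are classical. The exponentially weighted supremum
along trajectories is a construction of Yoshizawa \cite{Yos}. Adding
Lyapunov functions of a fast and a slow subsystem is standard
\cite[Section 11.5]{Kha}, and our two error variables are those of
\cite{WN}. The simplification comes from using a function $V$ of
degree one, which needs no smoothness and has a sublevel set covering
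the whole region of interest. No initial transient then has to be
treated separately.

\section{A Lyapunov function for the plant}
\label{sec2}

The assumption of this section is the same as in \cite{WN}.

\begin{framed}
\noindent{\bf Assumption 1.} There is a function $\Xi:U\to\R^n$, with
Lipschitz constant $\alpha>0$, such that $f(\Xi(u),u)=0$ on $U$. There
are $\e_0>0$, $\lambda>0$ and $m\geq1$ such that every trajectory $z$
of $\PPP$ with a constant input $u_0\in U$ and
$\|z(0)-\Xi(u_0)\|\leq\e_0$ satisfies, for all $t\geq0$,
\begin{equation} \label{decay}
   \|z(t)-\Xi(u_0)\| \leq m e^{-\lambda t}\|z(0)-\Xi(u_0)\|.
\end{equation}
\end{framed}

{\bf Notation.} Put $\gamma=\lambda/2$ and $d(x,u)=\|x-\Xi(u)\|$. Fix
a number $c\geq m\e_0$. Let $\Omega_c$ be the set of $(x_0,u_0)\in X$
for which the trajectory $z$ of $\PPP$ with $z(0)=x_0$ and constant
input $u_0$ exists for all $t\geq0$ and satisfies
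$$ \|z(t)-\Xi(u_0)\| \leq c\,e^{-\gamma t}.$$
Let $W_c\subset\R^n$ be the compact set of points at distance at most
$c$ from the curve $\Xi(U)$. By \eqref{decay},
\begin{equation} \label{incl}
   \{p\in X \mid d(p)\leq\e_0\} \subset \Omega_c \subset W_c\times U.
\end{equation}

It is convenient to modify $\PPP$ outside $W_c$. Let $\pi$ be the
nearest-point projection onto the smallest closed ball centred at $0$
that contains $W_c$. The {\em truncated plant} is \eqref{plant} with
$f(\pi x,u)$ and $g(\pi x)$ in place of $f$ and $g$. These functions
are globally Lipschitz on $X$, and we denote by $\ell$ a Lipschitz
constant of the first. The two plants have the same trajectories
inside $W_c$, so truncation affects neither Assumption 1 nor
$\Omega_c$.

Let $\Phi_t(x_0,u_0)=(z(t),u_0)$ be the constant-input flow of the
truncated plant. Define $\tau\geq0$ by $e^{\gamma\tau}=c/\e_0$, and
put
\begin{gather}
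   V(p) = \max_{0\leq t\leq 2\tau} e^{\gamma t}\,d(\Phi_t p),
   \label{V}\\
   L = (1+\alpha)\,e^{2(\gamma+\ell)\tau}. \nonumber
\end{gather}
Clearly $V\geq d$, and $V(\Xi(u),u)=0$ for $u\in U$.

\medskip
\begin{lemma} \label{lem}
Under Assumption 1, $V$ has Lipschitz constant $L$ on $X$, and
$\Omega_c=\{p\in X\mid V(p)\leq c\}$. Along any trajectory of the
truncated plant with a continuous $U$-valued input,
\begin{equation} \label{dV}
   \Dp V \leq -\gamma V + L\nu \qquad \mbox{whenever } V\leq c.
\end{equation}
\end{lemma}

\medskip
{\em Proof.} The function $d$ has Lipschitz constant $1+\alpha$, and
$\Phi_t$ has Lipschitz constant $e^{\ell t}$ by Gronwall's inequality.
So $V$ is a maximum of $L$-Lipschitz functions.

Obviously $V\leq c$ on $\Omega_c$. Conversely, let $V(p)\leq c$. Then
$d(\Phi_\tau p)\leq ce^{-\gamma\tau}=\e_0$, so \eqref{decay} applies
from time $\tau$ on. Since $\lambda=2\gamma$ and
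$m\leq e^{\gamma\tau}$, for $t\geq2\tau$ we get
$$ e^{\gamma t}d(\Phi_t p) \leq m e^{\gamma(2\tau-t)} d(\Phi_\tau p)
   \leq e^{\gamma\tau} d(\Phi_\tau p) \leq V(p).$$
Thus $e^{\gamma t}d(\Phi_t p)\leq V(p)$ for {\em all} $t\geq0$. This
shows that $p\in\Omega_c$, and also that
$V(\Phi_h p)\leq e^{-\gamma h}V(p)$ for $h\geq0$.

Now let $p(t)=(x(t),u(t))$ be a trajectory, and suppose that
$V(p(t))\leq c$ at some time $t$. The $x$-components of $p(t+h)$ and
$\Phi_h p(t)$ have the same value and the same derivative at $h=0$, so
they differ by $o(h)$. Therefore
$$ V(p(t+h)) \leq e^{-\gamma h}V(p(t)) + L|u(t+h)-u(t)| + o(h),$$
which gives \eqref{dV}. \hfill$\Box$

\section{Stability of the closed-loop system}
\label{sec3}

We now add the second assumption of \cite{WN}.

\begin{framed}
\noindent{\bf Assumption 2.} Assumption 1 holds, and for some $\mu>0$
the steady-state map $G=g\circ\Xi$ satisfies
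\begin{equation} \label{mono}
   G(u_1)-G(u_2) \geq 2\mu(u_1-u_2)
\end{equation}
whenever $u_1,u_2\in U$ and $u_1>u_2$.
\end{framed}

{\bf Notation.} From now on $r$ is any number in
$(G(u_{min}),G(u_{max}))$. We put $u_r=G^{-1}(r)$ and
$p_r=(\Xi(u_r),u_r)$, which is an equilibrium of the closed-loop
system. We also put
$$ \kappa_c = \frac{\gamma}{L\,(4+\alpha|U|/c)}.$$
This number does not depend on $g$, $\mu$ or $r$.

\medskip
\begin{theorem} \label{main}
Let Assumption 2 hold, let $c\geq m\e_0$, and let $\delta$ be a
Lipschitz constant of $g$ on $W_c$. Suppose that
$0<k\leq\kappa_c/\delta$. Then from every $p(0)\in\Omega_c$ the
closed-loop system has a unique trajectory on $[0,\infty)$. This
trajectory stays in $\Omega_c$, and
\begin{equation} \label{rate}
   \|p(t)-p_r\| \leq 3L\,e^{-\mu kt}\,\|p(0)-p_r\|.
\end{equation}
Moreover, $|y(t)-r|\leq\delta\|p(t)-p_r\|$.
\end{theorem}

\medskip
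{\em Proof.} {\em Existence and uniqueness.} Consider first the
truncated plant. A closed-loop trajectory is a fixed point of the map
$\Psi$ that sends a continuous $X$-valued function $(x,u)$ to the pair
formed by $x_0+\int_0^t f(\pi x,u)$ and the response of the
integrator, started at $u_0$, to $k(r-g(\pi x))$. By \eqref{L1}, for
some constant $C$,
$$ \|(\Psi p)(t)-(\Psi q)(t)\| \leq C\int_0^t\|p(s)-q(s)\|\,\dd s.$$
So Picard iteration gives a unique trajectory on $[0,\infty)$. We show
below that it stays in $\Omega_c$, so that it is also a trajectory for
the original plant. Uniqueness for the original plant follows from the
same estimate, because $f$ and $g$ are Lipschitz on bounded sets.

{\em Two inequalities.} Put $\eta=|G(u)-r|$. By \eqref{mono} and the
Lipschitz bounds,
\begin{equation} \label{eta}
   2\mu|u-u_r| \leq \eta \leq \delta\alpha|u-u_r|
   \qquad (u\in U).
\end{equation}
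In particular, $2\mu\leq\delta\alpha\leq\delta L$. Write
$$ w = k\,(r-G(u)) + k\,(G(u)-y).$$
The first term has size $k\eta$ and the sign of $u_r-u$. When
$d\leq c$, the second has size at most $k\delta d$, and then
\eqref{two} gives
\begin{equation} \label{key}
\begin{gathered}
   \nu \leq |w| \leq k\eta+k\delta d, \\
   \Dp|u-u_r| \leq -k\eta+k\delta d.
\end{gathered}
\end{equation}
(If $u=u_r$, then $\eta=0$ and the second line follows from the
first.)

{\em Invariance.} At any time when $V=c$, the estimates \eqref{dV},
\eqref{eta}, \eqref{key} and the bound on $k$ give
$$ \Dp V \leq -\gamma c + Lk\delta\,(\alpha|U|+c) < 0.$$
So $V$ never exceeds $c$, that is, $p(t)$ stays in $\Omega_c$.

{\em Decay.} Let $E=V+2L|u-u_r|$. We use \eqref{dV}, \eqref{key} and
$d\leq V$, then $\gamma\geq4Lk\delta$, and finally \eqref{eta}:
\begin{align*}
   \Dp E &\leq -(\gamma-3Lk\delta)V - Lk\eta \\
         &\leq -Lk\,(\delta V+\eta) \ \leq\ -\mu kE.
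\end{align*}
Hence $e^{\mu kt}E$ is nonincreasing. This proves \eqref{rate}, since
$$ \|p-p_r\| \leq d+(1+\alpha)|u-u_r| \leq E \leq 3L\|p-p_r\|.$$
The bound on $|y-r|$ holds because $r=g(\Xi(u_r))$ and $x(t)\in W_c$.
\hfill$\Box$

\medskip
The smallest choice of $c$ gives \cite[Theorem III.4]{WN}. As in that
paper, let $W$ be the set of points at distance less than
$(m+\frac16)\e_0$ from $\Xi(U)$, and let $\delta_g$ be a Lipschitz
constant of $g$ on $W$.

\medskip
\begin{theorem} \label{tube}
Let Assumption 2 hold, put $\kappa=\kappa_{m\e_0}$, and let
\begin{equation} \label{gain}
   0 < k < \frac{2\kappa}{\delta_g(6m+1)}.
\end{equation}
Then $p_r$ is a locally exponentially stable equilibrium of the
closed-loop system. From every initial state in $X$ with
$\|x(0)-\Xi(u(0))\|\leq\e_0$, the functions $x$, $u$ and $y$ converge
exponentially to $\Xi(u_r)$, $u_r$ and $r$.
\end{theorem}

\medskip
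{\em Proof.} For $c=m\e_0$ we have $W_c\subset W$ and
$k\leq\kappa_c/\delta_g$, so Theorem \ref{main} applies. By
\eqref{incl}, $\Omega_c$ contains the set $\{d\leq\e_0\}$, which is a
neighbourhood of $p_r$. \hfill$\Box$

\section{Large domains of attraction}
\label{sec4}

A larger $c$ gives \cite[Theorem IV.1]{WN}. For $T>0$, let $X_T$ be
the set of $(x_0,u_0)\in X$ for which the trajectory $z$ of $\PPP$
with $z(0)=x_0$ and constant input $u_0$ has
$\|z(T)-\Xi(u_0)\|\leq\e_0/2$.

\medskip
\begin{theorem} \label{large}
Let Assumption 2 hold, and suppose that the trajectories of $\PPP$
with constant inputs in $U$ exist for all negative times. Then for
every $T>0$ there is $k_T>0$, independent of $r$, with the following
property. For $0<k\leq k_T$ and every initial state in $X_T$, the
closed-loop trajectory exists on $[0,\infty)$ and is unique, and $x$,
$u$ and $y$ converge exponentially to $\Xi(u_r)$, $u_r$ and $r$.
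\end{theorem}

\medskip
{\em Proof.} The constant-input flow of the original plant is defined
and continuous on the compact set $[-T,0]\times\{d\leq\e_0/2\}$. So
$d$ is bounded on the image of this set, say by $C\geq m\e_0$. Along a
constant-input trajectory starting in $X_T$ we therefore have
$d\leq C$ for $0\leq t\leq T$. By \eqref{decay} we also have
$d\leq Ce^{-\gamma(t-T)}$ for $t\geq T$. Thus $X_T\subset\Omega_c$
with $c=Ce^{\gamma T}$, and Theorem \ref{main} applies with
$k_T=\kappa_c/\delta$. \hfill$\Box$

\medskip
Assumption 3 of \cite{WN}, the global well-posedness of the closed
loop for $k\leq k_0$, has not been used. If such a $k_0$ is given, we
may of course decrease $k_T$ so that $k_T\leq k_0$.

\medskip
\begin{remark}
Backward existence serves only to bound the trajectories from $X_T$.
Without it, $X_T$ may be replaced by any compact $K\subset X$ from
which the constant-input trajectories satisfy $d\to0$. Indeed, the
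trajectory from a point of $K$ has $d<\e_0$ at some time. Nearby
trajectories have $d<\e_0$ at the same time and are uniformly bounded
until then. As above, a neighbourhood of the point lies in some
$\Omega_c$. These sets increase with $c$, so one of them contains $K$.
\end{remark}

\section{The size of the constant $\kappa$}
\label{sec5}

In \cite{WN} the number $\kappa$ in \eqref{gain} comes from Lemma
II.2, which asserts that some $\kappa>0$ has the following property.

\smallskip
(S) {\em There is $T_0>0$ such that, for every $\e\in[0,\e_0]$ and
every $U$-valued input with Lipschitz constant $\kappa\e$, a
trajectory of $\PPP$ with $d\leq\e$ at time $0$ has $d\leq2\e/3$ at
all times $t\geq T_0$.}
\smallskip

The constant in Theorem \ref{tube} has this property. The case $\e=0$
is trivial, so let $\e>0$ and $c=m\e_0$. Initially $V\leq m\e$ by
\eqref{decay}, and \eqref{dV} gives $\Dp V\leq-\gamma(V-\e/4)$
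whenever $V\leq c$. So $V$ never exceeds $m\e$, and
$d\leq V\leq(me^{-\gamma t}+\frac14)\e$, which implies (S).

One may ask whether Theorem \ref{tube} holds for {\em every} $\kappa$
with property (S). Its first assertion does.

\medskip
\begin{proposition}
Let Assumption 2 hold, let $\kappa>0$ have property (S), and let $k$
satisfy \eqref{gain}. Then $p_r$ is locally exponentially stable.
\end{proposition}

\medskip
{\em Proof.} We use the truncated plant with $c=m\e_0$, which agrees
with $\PPP$ while $d\leq\e_0$, and we take $\delta=\delta_g$. By
\eqref{eta}, $N=\max\{d,\eta/(2\delta)\}$ lies between two positive
multiples of $\|p-p_r\|$. Fix $\rho\in(0,\mu k)$ with
$e^{\rho T_0}<3/2$. By \eqref{L1} and Gronwall's inequality, there is
a constant $C$ such that, for $p(0)\neq p_r$,
$$ e^{\rho t}N(t) < \e := C\|p(0)-p_r\| $$
on $[0,T_0]$. It suffices to show that, when $\e\leq\e_0$, this
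inequality holds for all $t\geq0$.

Suppose that it first fails at $t_1>T_0$. On $[t_1-T_0,t_1]$ we have
$N\leq\e':=\e e^{-\rho(t_1-T_0)}$, and so
$|w|\leq3k\delta\e'\leq\kappa\e'$ by \eqref{key}. Property (S), with
$u$ held constant after $t_1$, gives $d(t_1)\leq2\e'/3<N(t_1)$. Hence
$\eta>2\delta d$ near $t_1$. There \eqref{key} gives
$\Dp|u-u_r|\leq-k\eta/2$, and then \eqref{mono} gives
$\Dp\eta\leq-\mu k\eta$. So $e^{\rho t}N$ is decreasing near $t_1$,
contrary to the choice of $t_1$. \hfill$\Box$

\medskip
\begin{remark}
The second assertion of Theorem \ref{tube} does not hold for every
such $\kappa$, because of rate-induced tipping \cite{AWVC}. Take
$n=1$, $U=[-a,a]$, $r=0$ and
$$ f(x,u) = (x-u)^2-(x-u), \qquad g(x)=x.$$
Assumption 2 holds with $\Xi(u)=u$, $m=1$ and
$\e_0=\lambda=\mu=\frac12$, and we may take $\delta_g=1$. The variable
$\xi=x-u$ satisfies $\Dp|\xi|\leq-|\xi|/2+\nu$ when
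$|\xi|\leq\frac12$. So $\kappa=\frac14$ has property (S) for every
$a$, and \eqref{gain} becomes $0<k<1/14$.

Fix such a $k$, take $a$ so large that
$k(a-\frac14)-\frac14\geq2$, and let $x(0)=u(0)=a$. Since
$\dot x\geq-\frac14$, we have $x\geq a-\frac14$ up to time $1$. During
this time $\dot\xi=\dot x+kx\geq2$ as long as $u>-a$, while $u=-a$
would imply $\xi\geq2$. So $\xi$ reaches $2$ by time $1$. From then on
$x$ increases, $\dot u\leq0$ and $\dot\xi\geq\xi^2-\xi$, so the
trajectory escapes in finite time.

Thus $\kappa$ has to be chosen with regard to $|U|$, as $\kappa_c$ is.
In \cite{WN} this restriction enters at the end of the proof of
Theorem III.4, where $\delta_g$ is enlarged and the admissible gain is
thereby reduced.
\end{remark}

\end{document}
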